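# Analytic switching curves and exponential convergence for pointwise tracking control of a fractional, semilinear PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box constrained pointwise tracking for a monotone semilinear equation driven by the spectral fractional Laplacian $(-\Delta)^s$, $s\in(1/2,1)$, on a convex polygon and with analytic data. We prove that the switching set of the control is an analytic curve wherever the gradient of the adjoint state does not vanish, away from the observation points. For stationary points that satisfy two nondegeneracy conditions, we derive weighted analytic estimates and construct an $hp$ finite element method that locates the switching curves while it refines. Started from a suitable coarse mesh and a guess of fixed accuracy, and with exact integration, it approximates the state, the adjoint state, the control, and the curves with error $O(\exp(-cN^{1/4}))$, where $N$ is the number of unknowns. Both conditions hold at every stationary point for generic control bounds and sources.

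**Key words.** Optimal control, spectral fractional Laplacian, pointwise tracking, free boundary, analytic regularity, $hp$ finite elements, exponential convergence.

**MSC codes.** 35R11, 35R35, 49K20, 49M25, 65N30.

## 1. Introduction

This work concerns the regularity and the fast approximation of solutions to a fractional pointwise tracking problem. Let $\Omega\subset\mathbb R^2$ be a bounded, convex polygon, $s\in(\frac12,1)$, and $\mathcal D\subset\Omega$ a finite set. Given targets $\{u_z\}_{z\in\mathcal D}\subset\mathbb R$, a weight $\alpha>0$, and real bounds $a<b$, the problem is to minimize

$$
J(u,q):=\frac12\sum_{z\in\mathcal D}|u(z)-u_z|^2+\frac\alpha2\|q\|_{L^2(\Omega)}^2 \tag{1.1}
$$

subject to

$$
(-\Delta)^su+\mathfrak a(\cdot,u)=f+q\ \text{ in }\Omega,\qquad a\le q\le b\ \text{ a.e. in }\Omega. \tag{1.2}
$$

The functions $f$ and $\mathfrak a$ are analytic, and $\mathfrak a$ is nondecreasing in $u$; see Section 2.2.

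Otárola and Salgado [23] proved that this problem has solutions and derived first and second order optimality conditions. We ask how efficiently these solutions can be approximated. There are three obstacles. The state is in general singular along $\partial\Omega$. The adjoint state $\bar p$ behaves like $|x-z|^{2s-2}$ at each observation point where the target is missed. Finally, the control has a kink on the *switching set*

$$
\Gamma:=\{x\in\Omega:\ \bar p(x)\in\{-\alpha a,-\alpha b\}\}. \tag{1.3}
$$

The third obstacle is a consequence of the second: if $a<0<b$ and some target is missed, then $\Gamma\neq\emptyset$, however wide the bounds are. It is also the most serious one, because $\Gamma$ is an unknown level set of a function whose own smoothness is limited by the kink.

For the Laplacian, algebraic error estimates for pointwise tracking are given in [4, 7, 9] for linear equations and in [1, 22] for semilinear ones. For the spectral fractional Laplacian, distributed tracking is discretized in [3]. The rate $O(h^{2s-1})$ is obtained in [24] for the linear equation with measure data, and almost the same rate in [25] for control by point sources. Exponential convergence on polygons is known for uncontrolled equations: see [6, 14] for linear fractional problems and [17] for semilinear local ones. There, the singularities are at known locations. Exponential convergence is also known for boundary control of local equations in two dimensions [27], where the control switches at finitely many points. Analyticity of a nonlocal free boundary was proved in [20] for the obstacle problem.

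We are not aware of any earlier convergence rate for (1.1)–(1.2), or of any earlier result on the regularity of its switching set. We prove the following.

1. At every stationary point, $\Gamma$ is an analytic curve near each $x\in\Gamma\setminus\mathcal D$ with $\nabla\bar p(x)\ne0$ (Theorem 4.1).
2. Call a stationary point *regular* if $ab\neq0$ and all points of $\Gamma$ are of this kind. Regular stationary points satisfy weighted analytic estimates (Theorem 5.4).
3. If, in addition, the linearized optimality system is invertible, an $hp$ method that computes $\Gamma$ together with the solution converges like $\exp(-cN^{1/4})$ (Theorem 7.3). The invertibility follows from the second order sufficient condition of [23].
4. Both hypotheses hold at all stationary points for almost all control bounds and almost all polynomial perturbations of $f$ of sufficiently high degree, within any given bounded range (Theorem 3.3).

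The convergence in item 3 is local. It requires a coarse mesh adapted to the solution and an initial guess whose accuracy does not depend on the final tolerance. The method mollifies the Dirac measures at a scale governed by one sufficiently small parameter. We assume that integrals are evaluated and discrete systems are solved exactly.

Our regularity proofs introduce parameters through changes of variables and then apply the implicit function theorem. This idea comes from [2, 13]; see [12, 20] for related arguments on streamlines and free boundaries. We use deformations that are only Lipschitz continuous and that preserve either the level sets of $\bar p$ or a mesh. The key estimate for the method is that misplacing the mesh by $\delta$ causes an error of order $\delta^{\min\{2s,3/2\}}$, up to powers of the polynomial degree. Since $s>\frac12$, this error is superlinear, and each discrete solution provides a better mesh for the next one.

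Section 2 collects notation. Section 3 introduces the two nondegeneracy conditions and shows that they are generic. Sections 4 and 5 contain the regularity theory. Section 6 studies linear problems on nearly fitted meshes, and Section 7 presents the method and proves its convergence.

## 2. Notation

We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of the discretization parameters. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm. We set $\Pi_{[a,b]}(t):=\min\{b,\max\{a,t\}\}$. On $\mathbb C^2$, the product $\zeta\cdot\zeta'$ is bilinear.

We use the holomorphic implicit function theorem in Banach spaces. We also use that a locally bounded map is holomorphic if its compositions with a separating family of bounded functionals are holomorphic [5].

### 2.1. The spectral fractional Laplacian

Let $A$ be $-\Delta$ with Dirichlet boundary conditions. Set $R(t):=(t+A)^{-1}$ and

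$$
K:=A^{-s}=c_s\int_0^\infty t^{-s}R(t)\,dt,\qquad c_s:=\frac{\sin\pi s}{\pi}. \tag{2.1}
$$

By [23, Proposition 2.1] and a Sobolev embedding,

$$
K:L^2(\Omega)\to H^{2s}(\Omega)\cap H_0^1(\Omega)\hookrightarrow C^{0,2s-1}(\bar\Omega) \tag{2.2}
$$

is bounded. In particular, $K:L^2(\Omega)\to C(\bar\Omega)$ is compact.

**Lemma 2.1** (Green's function). *The operator $K$ has a symmetric kernel $G(x,y)=k(x-y)-H(x,y)$, where $k(x)=C_s|x|^{2s-2}$ and $0\le G(x,y)\le k(x-y)$. Every point of $\Omega$ has a complex neighborhood to which the functions $H(\cdot,y)$, $y\in\Omega$, extend holomorphically with a uniform bound. For $z\in\Omega$, the function $G_z:=G(\cdot,z)$ tends to zero at $\partial\Omega$. For open sets $O\Subset O'\Subset\Omega$ and $j\in\{0,1\}$,*

$$
\|Kg\|_{C^{1+j,2s-1}(\bar O)}\lesssim\|g\|_{W^{j,\infty}(O')}+\|g\|_{L^1(\Omega)}. \tag{2.3}
$$

*Proof.* We have $K=C\int_0^\infty t^{s-1}e^{-tA}dt$. The kernel $\mathsf g_t^\Omega$ of $e^{-tA}$ vanishes on $\partial\Omega$ and lies between zero and the Gaussian kernel $\mathsf g_t$. Integrating $\mathsf g_t$ gives $k$. The bounds on $G$ follow, and dominated convergence gives its boundary behavior.

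Let $X$ be the Brownian motion generated by $\Delta$ and $\varsigma$ its exit time from $\Omega$. Hunt's formula [11] reads $\mathsf g_t(x-y)-\mathsf g_t^\Omega(x,y)=\mathbb E_y[\mathsf g_{t-\varsigma}(x-X_\varsigma);\varsigma<t]$. Hence

$$
H(x,y)=C\,\mathbb E_y\int_0^\infty(t+\varsigma)^{s-1}\mathsf g_t(x-X_\varsigma)\,dt .
$$

For complex $x$ near a point of $\Omega$, we have $\operatorname{Re}\,(x-\xi)\cdot(x-\xi)\ge c>0$ for all $\xi\in\partial\Omega$. The integrand is then holomorphic and bounded by the integrable function $t^{s-2}e^{-c/(4t)}$. This proves the claim on $H$. It also reduces (2.3) to the classical estimate for the Riesz potential $k*g$. ∎

### 2.2. Assumptions on the data

Primes on $\mathfrak a$ denote derivatives in its second variable. We assume throughout:

- **(A.1)** $f$ is real analytic near $\bar\Omega$, and $\mathfrak a$ is real analytic near $\bar\Omega\times\mathbb R$.
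- **(A.2)** $\mathfrak a'\ge0$ on $\bar\Omega\times\mathbb R$.

## 3. The optimal control problem

### 3.1. The optimality system

For $u\in C(\bar\Omega)$, let $P(u)$ be the solution $p\in L^2(\Omega)$ of

$$
p+K(\mathfrak a'(\cdot,u)p)=\sum_{z\in\mathcal D}(u(z)-u_z)G_z. \tag{3.1}
$$

This is the adjoint equation of [23], tested with functions of the form $Kg$. If $0\le c\in L^\infty(\Omega)$ and $p+K(cp)=\psi$, testing with $cp$ gives $\|c^{1/2}p\|\le\|c^{1/2}\psi\|$. Therefore $\|p\|\lesssim(1+\|c\|_\infty)\|\psi\|$. By the Fredholm alternative, $P:C(\bar\Omega)\to L^2(\Omega)$ is well defined. It is of class $C^1$, and it is bounded and Lipschitz on bounded sets.

A *stationary point* is a triple $(\bar u,\bar q,\bar p)$ such that

$$
\bar u=K(f+\bar q-\mathfrak a(\cdot,\bar u)),\qquad \bar p=P(\bar u),\qquad \bar q=\Pi_{[a,b]}(-\bar p/\alpha). \tag{3.2}
$$

Every local minimizer is stationary [23, Theorem 5.6]. We set

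$$
\bar g:=f+\bar q-\mathfrak a(\cdot,\bar u),\qquad \bar h:=-\mathfrak a'(\cdot,\bar u)\bar p,\qquad \mu_z:=\bar u(z)-u_z,
$$

so that $\bar u=K\bar g$ and $\bar p=K\bar h+\sum_z\mu_zG_z$. Lemma 2.1 and (2.2) have the following consequences.

- The map $\bar p:\bar\Omega\to[-\infty,\infty]$ is continuous and vanishes on $\partial\Omega$. It is infinite exactly at those $z\in\mathcal D$ with $\mu_z\neq0$.
- We have $\bar g\in L^\infty(\Omega)$ and $\bar h\in L^r(\Omega)$ for $r<1/(1-s)$.
- In $\Omega\setminus\mathcal D$, the functions $\bar u,\bar p$ are $C^1$, and $\bar g,\bar h$ are locally Lipschitz.

### 3.2. Regular and nondegenerate stationary points

Given a stationary point, define $\Omega_a:=\{-\bar p/\alpha<a\}$, $\Omega_b:=\{-\bar p/\alpha>b\}$, and $\Omega_{\mathrm i}:=\Omega\setminus(\Omega_a\cup\Omega_b)$. Freezing these sets leads to

$$
Q(p):=a\mathbf 1_{\Omega_a}+b\mathbf 1_{\Omega_b}-\alpha^{-1}p\,\mathbf 1_{\Omega_{\mathrm i}}
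$$

and to the following map of $L^2(\Omega)^2$ into itself:

$$
\mathcal F(g,p):=\begin{pmatrix}g-f-Q(p)+\mathfrak a(\cdot,Kg)\\[2pt] p+K(\mathfrak a'(\cdot,Kg)p)-\sum_z\big((G_z,g)-u_z\big)G_z\end{pmatrix}. \tag{3.3}
$$

We have $\mathcal F(\bar g,\bar p)=0$ and $\mathcal F'(\bar g,\bar p)=\mathcal B+\mathcal C$. Here $\mathcal B(g,p):=(g+\alpha^{-1}p\mathbf 1_{\Omega_{\mathrm i}},p)$ is invertible and $\mathcal C$ is compact. Thus $\mathcal F'(\bar g,\bar p)$ is Fredholm of index zero.

**Definition 3.1** (regularity and nondegeneracy). A stationary point is *regular* if $ab\ne0$, $\Gamma\cap\mathcal D=\emptyset$, and $\nabla\bar p\neq0$ on $\Gamma$. A regular stationary point is *nondegenerate* if $\mathcal F'(\bar g,\bar p)$ is invertible.

At a regular stationary point, $\Gamma$ is a compact subset of $\Omega\setminus\mathcal D$. It is a finite, possibly empty, union of disjoint $C^1$ Jordan curves.

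Let $j$ be the reduced cost. By [23, Proposition 5.7],

$$
j''(\bar q)(v,v)=\alpha\|v\|^2-\int_\Omega\mathfrak a''(\cdot,\bar u)\bar p\phi^2\,dx+\sum_z\phi(z)^2,\qquad A^s\phi+\mathfrak a'(\cdot,\bar u)\phi=v .
$$

**Lemma 3.2** (second order conditions). *A regular stationary point is nondegenerate if $j''(\bar q)(v,v)>0$ for all nonzero $v\in L^2(\Omega)$ that vanish where $\bar q\in\{a,b\}$. This holds, in particular, under the sufficient condition of [23, Theorem 5.9].*

*Proof.* Let $\mathcal F'(\bar g,\bar p)(g,p)=0$, and set $\phi:=Kg$ and $v:=-\alpha^{-1}p\mathbf 1_{\Omega_{\mathrm i}}$. The first equation says that $A^s\phi+\mathfrak a'(\cdot,\bar u)\phi=v$. Testing the second one with $g$ gives

$$
0=(p,v)+\int_\Omega\mathfrak a''(\cdot,\bar u)\bar p\phi^2\,dx-\sum_z\phi(z)^2=-j''(\bar q)(v,v).
$$

Since $|\Gamma|=0$, the hypothesis applies to $v$, so $v=0$. Then $\phi=0$, $g=0$, and finally $p=0$. The directions in the statement lie in the critical cone of [23], which gives the last assertion. ∎

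### 3.3. Genericity

Let $\mathbb P_m$ be the space of polynomials of degree at most $m$. The next proof follows the finite-dimensional reduction of [26]. Because $\Pi_{[a,b]}$ is only Lipschitz, we replace Sard's theorem by a direct argument.

**Theorem 3.3** (genericity). *Let $f_0$ be analytic near $\bar\Omega$ and let $M>0$. There is $m_0$ with the following property for every $m\ge m_0$. For Lebesgue almost every $(\varphi,a,b)\in\mathbb P_m\times\mathbb R^2$ with $\|\varphi\|<M$ and $-M<a<b<M$, all stationary points of the problem with $f=f_0+\varphi$ are regular and nondegenerate.*

*Proof.* We proceed in three steps.

*Step 1. Reduction.* By [23, Proposition 4.1], all the states in question satisfy $\|\bar u\|_\infty\le M'-1$ for some $M'$ independent of $m$. For $u\in C(\bar\Omega)$, write $u^\flat:=\Pi_{[-M',M']}(u)$ and

$$
\mathcal N_{a,b}(u):=\Pi_{[a,b]}(-P(u^\flat)/\alpha)-\mathfrak a(\cdot,u^\flat).
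$$

The map $(u,a,b)\mapsto\mathcal N_{a,b}(u)$ is bounded in $L^\infty(\Omega)$ and globally Lipschitz into $L^2(\Omega)$.

The $G_z$ are linearly independent, so there are polynomials $\psi_z$ with $K\psi_z(z)=1$ and $K\psi_z=0$ on $\mathcal D\setminus\{z\}$. Let $\pi_m^0$ be the $L^2$ projection onto $\mathbb P_m$. For $m$ large, define $\pi_m:L^2(\Omega)\to\mathbb P_m$ by

$$
\pi_mg:=\pi_m^0g+\sum_z(G_z,g-\pi_m^0g)\psi_z .
$$

Then $K(I-\pi_m)g$ vanishes on $\mathcal D$. By compactness, $\epsilon_m:=\|K(I-\pi_m)\|_{\mathcal L(L^2,C(\bar\Omega))}\to0$. For large $m$ and all $\xi\in\mathbb P_m$, the equation

$$
u=K\big(f_0+\xi+(I-\pi_m)\mathcal N_{a,b}(u)\big) \tag{3.4}
$$

is thus a fixed point problem for a contraction. Its solution $U(\xi,a,b)$ is Lipschitz, with constant $O(\epsilon_m)$ in $(a,b)$. Its values on $\mathcal D$ do not depend on $(a,b)$.

Every stationary state for the data $(\varphi,a,b)$ equals $U(\xi,a,b)$ for some $\xi$ such that

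$$
\varphi=\Xi(\xi,a,b):=\xi-\pi_m\mathcal N_{a,b}(U(\xi,a,b)).
$$

*Step 2. Critical levels.* Fix $(\xi,b)$ and set $p_a:=P(U(\xi,a,b)^\flat)$. The right-hand side of (3.1) does not depend on $a$. Subtracting two such equations and using (2.2), we obtain, for $m\geq m_0$ with $m_0$ independent of $(\xi,b)$,

$$
\|p_a-p_{a'}\|_\infty\le C\epsilon_m|a-a'|\le\tfrac\alpha2|a-a'|. \tag{3.5}
$$

Let $B\subset\Omega\setminus\mathcal D$ be a closed disc. By (2.3), the functions $U(\xi,a,b)$ are locally Lipschitz, uniformly in $a$. Further applications of (2.3), now to (3.1), give

$$
\|p_a\|_{C^{2,2s-1}(B)}\le C,\qquad \|\nabla(p_a-p_{a'})\|_{L^\infty(B)}\le C|a-a'|,
$$

with $C$ independent of $a$ and $a'$.

Call $a$ *exceptional* if $p_a(x)=-\alpha a$ at some $x$ such that $x\in\mathcal D$ or $\nabla p_a(x)=0$. By (3.5), each $x\in\mathcal D$ yields at most one exceptional value. Let $a,a'$ be exceptional, with critical points $x,x'\in B$. Then $|\nabla p_a(x')|\le C|a-a'|$, and the trapezoidal rule on the segment from $x$ to $x'$ gives

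$$
\tfrac\alpha2|a-a'|\le|p_a(x')-p_a(x)|\le C|a-a'|\,|x-x'|+C|x-x'|^{2s+1}.
$$

Hence $|a-a'|\le C|x-x'|^{2s+1}$ when $|x-x'|$ is small. Cover $B$ by $O(\epsilon^{-2})$ squares of side $\epsilon$. The exceptional values coming from $B$ then have measure $O(\epsilon^{2s-1})$, so they form a null set.

The same argument applies to $b$. The set $\mathcal Z_1$ of triples $(\xi,a,b)$ for which $a$ or $b$ is exceptional or zero is a countable union of closed sets. By Fubini's theorem, it is null.

*Step 3. Nondegeneracy.* Let $\mathcal Z_2$ be the set where $\Xi$ is not differentiable or $\partial_\xi\Xi$ is singular. By Rademacher's theorem and the area formula, the Lipschitz map $(\xi,a,b)\mapsto(\Xi,a,b)$ sends $\mathcal Z_1\cup\mathcal Z_2$ to a null set. Take data outside this null set and a stationary state $\bar u=U(\xi,a,b)$. The stationary point is regular by Step 2.

Since $|\Gamma|=0$, the map $\mathcal N_{a,b}$ has at $\bar u$ the Gâteaux derivative

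$$
\mathcal N'v=-\alpha^{-1}\mathbf 1_{\Omega_{\mathrm i}}P'(\bar u)v-\mathfrak a'(\cdot,\bar u)v .
$$

Suppose that $\mathcal F'(\bar g,\bar p)(g,p)=0$. With $v:=Kg$, this means that $p=P'(\bar u)v$ and $g=\mathcal N'v$. Let $\eta:=\pi_mg$. Then $\bar u+\epsilon v$ solves (3.4), with $\xi+\epsilon\eta$ in place of $\xi$, up to $o(\epsilon)$. Consequently,

$$
U(\xi+\epsilon\eta,a,b)=\bar u+\epsilon v+o(\epsilon),\qquad \Xi(\xi+\epsilon\eta,a,b)=\Xi(\xi,a,b)+o(\epsilon).
$$

The second relation forces $\eta=0$, and then the first one forces $v=0$. Thus $(g,p)=0$. ∎

## 4. Analyticity of the switching curves

The projection $\Pi_{[a,b]}$ is not analytic. However, a deformation that leaves $\bar p$ invariant also leaves $\bar q$ invariant, so along such deformations the projection never has to be differentiated.

**Theorem 4.1** (analytic level curves). *Let $(\bar u,\bar q,\bar p)$ be any stationary point, and let $x_0\in\Omega\setminus\mathcal D$ satisfy $\nabla\bar p(x_0)\neq0$. Then $\{\bar p=\bar p(x_0)\}$ is a real analytic curve near $x_0$. In particular, at a regular stationary point, $\Gamma$ is a finite union of disjoint analytic Jordan curves.*

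*Proof.* Choose coordinates in which $x_0=0$ and $\nabla\bar p(0)=\beta e_2$, with $\beta\ne0$. Fix a disc $B_\star\Subset\Omega\setminus\mathcal D$ centered at $0$. By Lemma 2.1, there are functions $\psi_1,\psi_2$, analytic in $B_\star$, such that

$$
\bar u=k*(\mathbf 1_{B_\star}\bar g)+\psi_1,\qquad \bar p=k*(\mathbf 1_{B_\star}\bar h)+\psi_2\quad\text{in }B_\star. \tag{4.1}
$$

Let $B=B_r(0)$, with $r$ small and to be chosen. Constants below do not depend on $r$.

*Step 1. Deformed potentials.* Let $Y$ be the space of complex Lipschitz functions on $\mathbb R^2$ that vanish outside $B$, with $\|\eta\|_Y:=\|\nabla\eta\|_\infty$. For $V\in Y^2$ with Lipschitz constant $\|V\|_Y<\frac14$, set $\Phi:=\mathrm{id}+V$ and

$$
I_Vg(x):=\int_{B_\star}k(\Phi(x)-\Phi(y))\,g(y)\det D\Phi(y)\,dy,\qquad x\in B .
$$

Here $k(\zeta)=C_s(\zeta\cdot\zeta)^{s-1}$. This is well defined, since $\zeta=\Phi(x)-\Phi(y)$ satisfies $|\zeta\cdot\zeta-|x-y|^2|\le\frac9{16}|x-y|^2$. The gradient of the kernel in $x$ is $O(|x-y|^{2s-3})$, which is integrable because $s>\frac12$. Therefore $V\mapsto I_V\in\mathcal L(L^\infty(B_\star),W^{1,\infty}(B))$ is bounded and holomorphic. For real $V$, a change of variables gives

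$$
(k*(\mathbf 1_{B_\star}g))\circ\Phi=I_V(g\circ\Phi). \tag{4.2}
$$

Let $\|v\|_*:=r^{-1}\|v\|_{L^\infty(B)}+\|\nabla v\|_{L^\infty(B)}$. Then

$$
\|I_0g\|_*\lesssim r^{2s-1}\|g\|_\infty\qquad\text{if }g=0\text{ outside }B. \tag{4.3}
$$

For $g\in L^\infty(B_\star)$, let $\dot I_Vg$ be the derivative of $I_{\epsilon V}g$ at $\epsilon=0$. Differentiating the kernel, we find

$$
\dot I_Vg(x)-V(x)\cdot\nabla I_0g(x)=\int_B\big[k(x-y)\operatorname{div}V(y)-\nabla k(x-y)\cdot V(y)\big]g(y)\,dy,
$$

$$
\begin{aligned}
\nabla\dot I_Vg(x)&-DV(x)^\top\nabla I_0g(x)\\
&=\int_{B_\star}\big[D^2k(x-y)(V(x)-V(y))+\nabla k(x-y)\operatorname{div}V(y)\big]g(y)\,dy .
\end{aligned}
$$

We have $|V(x)-V(y)|\lesssim\min\{|x-y|,r\}\|V\|_Y$. The two integrals are thus bounded by $Cr^{2s}\|V\|_Y\|g\|_\infty$ and $Cr^{2s-1}\|V\|_Y\|g\|_\infty$, respectively. Since $\nabla I_0g\in C^{0,2s-1}$, it follows that

$$
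\|\dot I_Vg-V\cdot\nabla I_0g(0)\|_*\lesssim r^{2s-1}\|V\|_Y\|g\|_\infty. \tag{4.4}
$$

*Step 2. Sliding along level curves.* Take $\chi\in C_0^\infty(B_{r/2})$ with $\chi(0)=1$. For small real $\tau$, the real implicit function theorem gives a unique small $C^1$ function $\eta_\tau$, vanishing outside $\operatorname{supp}\chi$, such that

$$
\bar p\circ\Phi_\tau=\bar p,\qquad \Phi_\tau:=\mathrm{id}+\tau\chi e_1+\eta_\tau e_2 .
$$

Then also $\bar q\circ\Phi_\tau=\bar q$. Set $W_\tau:=\bar u\circ\Phi_\tau-\bar u$. As $\tau\to0$, we have $(W_\tau,\eta_\tau)\to0$ in $L^\infty(B)\times Y$. The level curve through $0$ is $\tau\mapsto(\tau,\eta_\tau(0))$. It suffices to show that $\tau\mapsto\eta_\tau\in Y$ is analytic.

*Step 3. A holomorphic fixed point equation.* For small $(\tau,W,\eta)\in\mathbb C\times L^\infty(B)\times Y$, extend $W$ by zero, set $V:=\tau\chi e_1+\eta e_2$, and define on $B$

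$$
\begin{aligned}
F_1&:=I_V\big[f\circ\Phi+\bar q-\mathfrak a(\Phi,\bar u+W)\big]+\psi_1\circ\Phi-\bar u,\\
F_2&:=I_V\big[-\mathfrak a'(\Phi,\bar u+W)\bar p\big]+\psi_2\circ\Phi-\bar p .
\end{aligned}
$$

Take $\tilde\chi\in C_0^\infty(B)$ with $0\le\tilde\chi\le1$, $\tilde\chi=1$ on $B_{r/2}$, and $|\nabla\tilde\chi|\lesssim r^{-1}$. Then $\|\tilde\chi v\|_Y\lesssim\|v\|_*$. The map

$$
\mathcal H(\tau,W,\eta):=\big(F_1,\ \tilde\chi(\eta-F_2/\beta)\big)\in L^\infty(B)\times Y
$$

is holomorphic. By (4.1) and (4.2), at $(\tau,W_\tau,\eta_\tau)$ we have $F_1=W_\tau$ and $F_2=0$. So $(W_\tau,\eta_\tau)$ is a fixed point of $\mathcal H(\tau,\cdot)$.

Let $\dot F_i$ be the derivative of $F_i$ at the origin in a direction $(0,W,\eta)$ of norm one. From (4.1), (4.3), (4.4), and $\|\eta\|_\infty\lesssim r$, we obtain

$$
\|\dot F_1\|_{L^\infty(B)}\lesssim r,\qquad \|\dot F_2-\beta\eta\|_*\lesssim r^{2s-1}.
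$$

Hence $\|\partial_{(W,\eta)}\mathcal H(0)\|\le Cr^{2s-1}<1$ for small $r$. By the implicit function theorem, $\mathcal H(\tau,\cdot)$ has a unique small fixed point, which is holomorphic in $\tau$. For small real $\tau$, it must be $(W_\tau,\eta_\tau)$. ∎

## 5. Weighted analytic regularity

From now on, $(\bar u,\bar q,\bar p)$ is a regular stationary point.

### 5.1. Frames

A frame is a coarse mesh together with directions along which we search for $\Gamma$. Precisely, a *frame* consists of:

- a conforming mesh $\mathcal T$ of $\bar\Omega$ into closed, strictly convex quadrilaterals $T$, with bilinear maps $F_T:[0,1]^2\to T$, whose vertices include $\mathcal D$;
- a union $\Sigma$ of edges such that $\omega:=\bigcup\{T:T\cap\Sigma\neq\emptyset\}\subset\Omega\setminus\mathcal D$;
- a continuous, edgewise affine field $\nu:\Sigma\to\mathbb R^2$ such that the segments $x+[-1,1]\nu(x)$ lie in $\Omega\setminus\mathcal D$;
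- a locally constant function $\ell:\Sigma\to\{-\alpha a,-\alpha b\}$.

We fix an open set $\omega'\Subset\Omega\setminus\mathcal D$ that contains $\omega$ and all these segments.

Given a Lipschitz function $\gamma:\Sigma\to\mathbb R^2$, set it to zero at the vertices outside $\Sigma$ and extend it affinely to the remaining edges. Then extend it into each $T$ by transfinite bilinear blending [15]. Denote the result by $E\gamma$, and let

$$
\Psi_\gamma:=\mathrm{id}+E\gamma .
$$

The linear map $E:W^{1,\infty}(\Sigma)\to W^{1,\infty}(\Omega)$ is bounded, and $E\gamma=0$ outside $\omega$. If $\gamma$ is analytic on each closed edge, then $E\gamma\circ F_T$ is analytic on $[0,1]^2$. If $\gamma$ is a polynomial of degree at most $n$ on each edge, then $E\gamma\circ F_T$ has degree at most $n$ in each variable. If $\|\nabla E\gamma\|_\infty\le\frac12$, then $\Psi_\gamma$ is a uniformly bi-Lipschitz map of $\Omega$ onto $\Omega$ and of $\omega$ onto $\omega$.

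**Definition 5.1** (adapted frame). A frame is *adapted* if:

- **(F.1)** For each $x\in\Sigma$, the function $t\mapsto\bar p(x+t\nu(x))-\ell(x)$ has positive derivative on $[-1,1]$ and a zero $\bar t(x)\in(-1,1)$.
- **(F.2)** With $\bar\gamma:=\bar t\nu$ and $\bar\Psi:=\Psi_{\bar\gamma}$, we have $\|\nabla E\bar\gamma\|_\infty<\frac14$ and $\bar\Psi(\Sigma)=\Gamma$.

**Lemma 5.2** (existence of frames). *Adapted frames exist. For any of them, $\bar\gamma$ is analytic on each closed edge of $\Sigma$.*

*Proof.* The second assertion follows from Theorem 4.1, the transversality in (F.1), and the analytic implicit function theorem.

For the first one, take a quasiuniform family of triangulations of size $\mathsf h$, as for interface problems [8]. We require that the vertices include $\mathcal D$ and that a polygonal interpolant $\Sigma$ of $\Gamma$ be a union of edges. Split each triangle into three quadrilaterals through its barycenter and edge midpoints. Let $\nu$ be $\epsilon$ times the piecewise affine interpolant of $\nabla\bar p/|\nabla\bar p|$, and let $\ell$ be the value of $\bar p$ on the corresponding component of $\Gamma$.

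Condition (F.1) holds if first $\epsilon$ and then $\mathsf h$ is chosen small. On each chord, $\bar t$ vanishes at the endpoints and has a second derivative bounded uniformly in $\mathsf h$. Hence $\bar\gamma=O(\mathsf h^2)$, its tangential derivative is $O(\mathsf h)$, and $\|\nabla E\bar\gamma\|_\infty=O(\mathsf h)$. Finally, $\bar\Psi$ maps each closed polygon of $\Sigma$ injectively into the corresponding Jordan curve, and therefore onto it. ∎

Conditions (F.1) and (F.2) persist under small perturbations of $\nu$ and of the vertices on $\Sigma$. An adapted frame thus requires knowledge of $\Gamma$ only to a fixed accuracy.

We fix an adapted frame. The maps $\bar F_T:=\bar\Psi\circ F_T$ are analytic diffeomorphisms of the closed square onto the curved cells $\bar\Psi(T)$. The interior of each curved cell lies in one of the sets $\Omega_a,\Omega_b,\Omega_{\mathrm i}$. We call the corresponding index the *label* of $T$ and regard it as part of the frame.

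### 5.2. Deformations that preserve the mesh

Let $\varrho(t):=t(1-t)$. Orient the edges of $\mathcal T$ and attach a complex parameter $\tau_e$ to each edge $e$. For $T\in\mathcal T$, let $\tau_S,\tau_N,\tau_W,\tau_E$ be the parameters of the edges $\xi_2=0$, $\xi_2=1$, $\xi_1=0$, $\xi_1=1$. We change the sign of a parameter if the orientation of its edge is opposite to that of the reference coordinate. Define

$$
\Theta_{T,\tau}(\xi):=\xi+\begin{pmatrix}\varrho(\xi_1)\,[(1-\xi_2)\tau_S+\xi_2\tau_N]\\ \varrho(\xi_2)\,[(1-\xi_1)\tau_W+\xi_1\tau_E]\end{pmatrix},\qquad
\Phi_\tau|_{\bar\Psi(T)}:=\bar F_T\circ\Theta_{T,\tau}\circ\bar F_T^{-1}.
$$

Since $\varrho(1-t)=\varrho(t)$, these definitions agree on common edges. Thus $\tau\mapsto\Phi_\tau\in W^{1,\infty}(\Omega;\mathbb C^2)$ is holomorphic near $0$, and $\Phi_0=\mathrm{id}$. Each $\Phi_\tau$ fixes $\mathcal D$. For small real $\tau$, it is a bi-Lipschitz map of every curved cell onto itself.

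For small $\rho>0$, let $\mathcal A_\rho$ be the space of those $v\in L^2(\Omega)$ for which $\tau\mapsto v\circ\Phi_\tau$ extends from real $\tau$ to a bounded holomorphic map of $\{\max_e|\tau_e|<\rho\}$ into $L^2(\Omega)$. The supremum of the $L^2$ norms is denoted by $\|v\|_{\mathcal A_\rho}$.

Take $\tau_S=\tau_N$ and $\tau_W=\tau_E$, and differentiate in these two parameters at zero, in the sense of distributions on $(0,1)^2$. Cauchy's estimates give

$$
\big\|\varrho(\xi_1)^j\varrho(\xi_2)^l\partial_1^j\partial_2^l(v\circ\bar F_T)\big\|_{L^2((0,1)^2)}\lesssim\frac{j!\,l!}{\rho^{j+l}}\|v\|_{\mathcal A_\rho}\qquad\forall j,l\ge0, \tag{5.1}
$$

with a constant independent of $j$ and $l$.

Set $\mathsf J_\tau:=\det D\Phi_\tau$ and $\mathsf M_\tau:=\mathsf J_\tau D\Phi_\tau^{-1}D\Phi_\tau^{-\top}$. For $t\ge0$, let $R_\tau(t)g$ be the solution $w\in H_0^1(\Omega)$ of

$$
-\operatorname{div}(\mathsf M_\tau\nabla w)+t\mathsf J_\tau w=\mathsf J_\tau g .
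$$

Define $K_\tau$ by (2.1) with $R_\tau$ in place of $R$. Define $G_{z,\tau}\in L^2(\Omega)$ by $\int_\Omega\mathsf J_\tau G_{z,\tau}g\,dx=(K_\tau g)(z)$ for all $g\in L^2(\Omega)$.

**Lemma 5.3** (deformed operators). *Near $\tau=0$, the maps $R_\tau(t)\in\mathcal L(L^2,H_0^1)$, $K_\tau\in\mathcal L(L^2,C(\bar\Omega))$, and $G_{z,\tau}\in L^2(\Omega)$, $z\in\mathcal D$, are holomorphic and bounded, uniformly in $t$. For real $\tau$,*

$$
(R(t)g)\circ\Phi_\tau=R_\tau(t)(g\circ\Phi_\tau),\quad (Kg)\circ\Phi_\tau=K_\tau(g\circ\Phi_\tau),\quad G_z\circ\Phi_\tau=G_{z,\tau}.
$$

*Proof.* For small $\tau$, the coefficients $\mathsf M_\tau$ and $\mathsf J_\tau$ are uniformly close to $I$ and $1$. The Lax–Milgram lemma gives

$$
(1+t)\|w\|+(1+t)^{1/2}\|\nabla w\|\lesssim\|g\| .
$$

The Laplacian is an isomorphism from $W_0^{1,4}(\Omega)$ onto $W^{-1,4}(\Omega)$ [19]. As in [21], a Neumann series shows that the same holds for $\operatorname{div}(\mathsf M_\tau\nabla\,\cdot)$. Hence $\|\nabla w\|_{L^4}\lesssim\|g-tw\|\lesssim\|g\|$.

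Fix $\theta\in(2-2s,1)$ and define $r>2$ by $1/r=\theta/2+(1-\theta)/4$. Hölder's inequality gives $\|\nabla w\|_{L^r}\lesssim(1+t)^{-\theta/2}\|g\|$. Since $s+\theta/2>1$, the integral defining $K_\tau$ converges in $\mathcal L(L^2,W_0^{1,r})$, uniformly in $\tau$. Moreover, $W_0^{1,r}(\Omega)\hookrightarrow C(\bar\Omega)$. Holomorphy is preserved by inversion and by uniformly convergent integration. The three identities follow from a change of variables and $\Phi_\tau(z)=z$. ∎

### 5.3. The regularity estimate

**Theorem 5.4** (weighted analytic regularity). *Consider a regular stationary point and an adapted frame. There is $\rho>0$ such that $\bar u,\bar q,\bar p,\bar g,\bar h\in\mathcal A_\rho$. In particular, these functions satisfy (5.1).*

*Proof.* Define

$$
\mathcal F_\tau(g,p):=\begin{pmatrix}g-f\circ\Phi_\tau-Q(p)+\mathfrak a(\Phi_\tau,K_\tau g)\\[2pt] p+K_\tau(\mathfrak a'(\Phi_\tau,K_\tau g)p)-\sum_z\big((K_\tau g)(z)-u_z\big)G_{z,\tau}\end{pmatrix}.
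$$

By Lemma 5.3, this map is jointly holomorphic near $\tau=0$ and $\bar X:=(\bar g,\bar p)$. For real $\tau$, the map $\Phi_\tau$ preserves the curved cells, so $Q(p\circ\Phi_\tau)=Q(p)\circ\Phi_\tau$. Hence $X_\tau:=\bar X\circ\Phi_\tau$ satisfies $\mathcal F_\tau(X_\tau)=0$. Moreover, $X_\tau\to\bar X$ in $L^2(\Omega)^2$ as $\tau\to0$.

The kernel of $\mathcal F'(\bar X)$ is finite-dimensional. Choose finitely many $\mathbb R^2$-valued polynomials $\psi_i$ such that the functionals $X\mapsto\int_\Omega X\cdot\psi_i\,dx$ separate its points. By a change of variables, $X_\tau$ also solves

$$
\int_\Omega X\cdot(\psi_i\circ\Phi_\tau)\,\mathsf J_\tau\,dx-\int_\Omega\bar X\cdot\psi_i\,dx=0 .
$$

Append these equations to $\mathcal F_\tau(X)=0$. The resulting system is holomorphic. Its derivative in $X$ at $(0,\bar X)$ is injective with closed range, so it has a bounded left inverse. Compose the system with this left inverse and apply the implicit function theorem. We obtain a locally unique solution, holomorphic in $\tau$, which agrees with $X_\tau$ for small real $\tau$.

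Thus $\bar g,\bar p\in\mathcal A_\rho$ for small $\rho$. The same follows for $\bar u=K\bar g$, $\bar q=Q(\bar p)$, and $\bar h=-\mathfrak a'(\cdot,\bar u)\bar p$. ∎

We fix such a $\rho$, small enough that Lemma 5.3 applies and $\|D\Phi_\tau-I\|_\infty\le\frac14$.

## 6. Fractional PDEs on nearly fitted meshes

### 6.1. Finite element spaces

Let $\mathcal G_n$ be the partition of $[0,1]$ by the points $2^{-j}$ and $1-2^{-j}$, $1\le j\le n$. Let $\mathbb V_n\subset H_0^1(\Omega)$ consist of the continuous functions $v$ such that each $v\circ F_T$ is a piecewise polynomial on $\mathcal G_n\times\mathcal G_n$, of degree at most $2n$ in each variable. Then $N_n:=\dim\mathbb V_n\eqsim n^4$.

We call $\gamma:\Sigma\to\mathbb R^2$ *$n$-admissible* if it is continuous, it is a polynomial of degree at most $n$ on each edge, and $\|\nabla E\gamma\|_\infty\le\frac12$. For such $\gamma$, define

$$
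\mathbb V_n(\gamma):=\{v\circ\Psi_\gamma^{-1}:v\in\mathbb V_n\},\qquad \delta:=\|\gamma-\bar\gamma\|_{W^{1,\infty}(\Sigma)}.
$$

Let $R_n(t)g\in\mathbb V_n(\gamma)$ be the Galerkin approximation of $R(t)g$. Define $K_n$ by (2.1) with $R_n$ in place of $R$. Equivalently, $K_n$ is the $L^2$ projection onto $\mathbb V_n(\gamma)$ followed by the power $-s$ of the discrete counterpart of $A$. It is symmetric. Since $\|\nabla R_n(t)g\|\lesssim(1+t)^{-1/2}\|g\|$, we have $\|\nabla K_ng\|\lesssim\|g\|$.

**Lemma 6.1** (interpolation). *There are $c>0$ and linear interpolation operators $\mathcal I_n$, of degree $n$ in each variable, such that for all $T\in\mathcal T$*

$$
\|v\circ\bar\Psi-\mathcal I_nv\|_{H^1(T)}\lesssim e^{-cn}\big(\|v\|_{\mathcal A_\rho}+\|v\|_{W^{1,\infty}(\bar\Psi(T))}\big).
$$

*They preserve continuity across edges and zero boundary values, and $\mathcal I_nv\circ F_T$ is a piecewise polynomial on $\mathcal G_n\times\mathcal G_n$.*

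*Proof.* Let $m:=\lceil\epsilon n\rceil$ with $\epsilon\in(0,1)$. On each rectangle of $\mathcal G_m\times\mathcal G_m$, interpolate $v\circ\bar F_T$ at the tensor Chebyshev–Lobatto nodes of degree $n$. The last assertions follow from the symmetry of the nodes and of $\mathcal G_m$. Normalize the sum of the two norms of $v$ to one.

If a rectangle does not touch the boundary of the square, its sides are comparable to $\varrho(\xi_1)$ and $\varrho(\xi_2)$. Rescale it to the unit square. By (5.1) and a Sobolev embedding, the rescaled function extends holomorphically to a fixed neighborhood, with bound $C2^m$. After scaling back, the interpolation error in $W^{1,\infty}$ is at most $C4^me^{-c_0n}$, with $c_0>0$ independent of $\epsilon$.

The other rectangles have total area at most $4\cdot2^{-m}$. In one variable, the Lebesgue constant is $O(n)$, and by Markov's inequality the interpolant is stable in the Lipschitz seminorm with constant $O(n^3)$. Both bounds are scale invariant. The tensor interpolant is therefore stable in $W^{1,\infty}$ with constant $O(n^4)$, for any aspect ratio.

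The total error is at most $C(4^me^{-c_0n}+n^42^{-m/2})$. It remains to choose $\epsilon$ small. ∎

### 6.2. The error estimate

Fix $r\in(2,1/(1-s))$ and set

$$
|g|_0:=\|g\|_{L^1(\Omega)}+\|g\|_{W^{1,\infty}(\omega')},\qquad |g|_1:=|g|_0+\|g\|_{L^r(\Omega)}+\|g\|_{\mathcal A_\rho}.
$$

By Section 3.1 and Theorem 5.4, $|\bar g|_1$ and $|\bar h|_1$ are finite.

**Theorem 6.2** (nearly fitted meshes). *There is $c_1>0$ such that, for all $n\geq1$, all $n$-admissible $\gamma$, and all $g$ with $|g|_1<\infty$,*

$$
\|\nabla(K-K_n)g\|+n^{-1/2}\|(K-K_n)g\|_\infty\lesssim e^{-c_1n}|g|_1+\delta^{2s}|g|_0. \tag{6.1}
$$

*Moreover,*

$$
\|K_ng\|_\infty\lesssim n^{1/2}\|g\|\qquad\forall g\in L^2(\Omega), \tag{6.2}
$$

*and $K_n\to K$ in $\mathcal L(L^2,H_0^1)$ as $n\to\infty$ and $\delta\to0$.*

*Proof.* Let $w:=R(t)g$ and $\|v\|_t^2:=\|\nabla v\|^2+t\|v\|^2$. We proceed in five steps.

*Step 1. Bounds for $w$.* We claim that

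$$
\|w\|_{H^j(\omega)}\lesssim(1+t)^{(j-3)/2}|g|_0,\qquad j=1,2,3. \tag{6.3}
$$

Take $\chi\in C_0^\infty(\omega')$ with $\chi=1$ near $\omega$. Spectral calculus gives

$$
\|A^{j/2}R(t)(\chi g)\|\lesssim(1+t)^{(j-3)/2}\|\chi g\|_{H_0^1},
$$

and interior regularity turns this into a bound in $H^j(\omega)$. The kernel $\int_0^\infty e^{-t\sigma}\mathsf g_\sigma^\Omega(x,y)\,d\sigma$ of $R(t)$ is $O((1+t)^{-m})$, for every $m$, when $|x-y|$ is bounded below. The function $\tilde w:=R(t)((1-\chi)g)$ solves $\Delta\tilde w=t\tilde w$ near $\omega$. By interior estimates, each of its derivatives is $O((1+t)^{-m})\|g\|_{L^1}$ on $\omega$. This proves (6.3).

Next, $tR(t)$ is a contraction in $L^r(\Omega)$, so $\|\Delta w\|_{L^r}\le2\|g\|_{L^r}$. Since $\Omega$ is convex and $r>2$, it follows that $\|w\|_{W^{1,\infty}(\Omega)}\lesssim\|g\|_{L^r}$ [16]. Interior Schauder estimates then bound $\|w\|_{W^{2,\infty}(\omega)}$. Lemma 5.3 and the identity $(\nabla w)\circ\Phi_\tau=D\Phi_\tau^{-\top}\nabla(w\circ\Phi_\tau)$ bound $w$ and $\nabla w$ in $\mathcal A_\rho$. Altogether,

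$$
\|w\|_{\mathcal A_\rho}+\|\nabla w\|_{\mathcal A_\rho}+\|w\|_{W^{1,\infty}(\Omega)}+\|w\|_{W^{2,\infty}(\omega)}\lesssim(1+t)|g|_1. \tag{6.4}
$$

*Step 2. Two approximations.* Let $i_n$ denote edgewise Chebyshev–Lobatto interpolation of degree $n$ on $\Sigma$. By Lemma 5.2,

$$
\|\bar\gamma-i_n\bar\gamma\|_{W^{1,\infty}(\Sigma)}\lesssim e^{-cn}. \tag{6.5}
$$

Set $Z:=\Psi_\gamma-\bar\Psi$ and $Z_n:=E(\gamma-i_n\bar\gamma)$. Both vanish outside $\omega$. We have $\|Z\|_{W^{1,\infty}}\lesssim\delta$ and $\|Z-Z_n\|_{W^{1,\infty}}\lesssim e^{-cn}$. The functions

$$
v_0:=\mathcal I_nw,\qquad v_1:=\mathcal I_nw+Z_n\cdot\mathcal I_n\nabla w
$$

belong to $\mathbb V_n$; this is the reason for the degree $2n$. Define

$$
\mathsf r_0:=w\circ\Psi_\gamma-w\circ\bar\Psi,\qquad \mathsf r_1:=\mathsf r_0-Z\cdot(\nabla w)\circ\bar\Psi .
$$

Lemma 6.1 and (6.4) give

$$
\|w\circ\Psi_\gamma-v_j-\mathsf r_j\|_t\lesssim(1+t)^{3/2}e^{-cn}|g|_1,\qquad j=0,1 .
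$$

The maps $\bar\Psi+\sigma Z$, $\sigma\in[0,1]$, are uniformly bi-Lipschitz from $\omega$ onto $\omega$. Taylor's formula with integral remainder thus yields

$$
\|\mathsf r_j\|\lesssim\delta^{j+1}\|w\|_{H^{j+1}(\omega)},\qquad \|\nabla\mathsf r_j\|\lesssim\delta^{j+1}\|w\|_{H^{j+2}(\omega)}.
$$

By (6.3), $\|\mathsf r_0\|_t\lesssim\delta(1+t)^{-1/2}|g|_0$ and $\|\mathsf r_1\|_t\lesssim\delta^2|g|_0$.

*Step 3. Integration in $t$.* The function $R_n(t)g$ is the best approximation of $w$ in $\|\cdot\|_t$. Comparing it with $0$, $v_0\circ\Psi_\gamma^{-1}$, and $v_1\circ\Psi_\gamma^{-1}$, we obtain

$$
\begin{aligned}
\|(R(t)-R_n(t))g\|_t\lesssim{}&\min\{(1+t)^{3/2}e^{-cn},(1+t)^{-1/2}\}\,|g|_1\\
&+\min\{\delta^2,\delta(1+t)^{-1/2}\}\,|g|_0 .
\end{aligned}
$$

Integrate against $t^{-s}dt$. Splitting at $t=e^{cn/2}$ bounds the first integral by $Ce^{-c(2s-1)n/4}|g|_1$. Splitting at $t=\delta^{-2}$ bounds the second one by $C\delta^{2s}|g|_0$. This proves the gradient estimate in (6.1).

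*Step 4. The maximum norm.* Extend $v\in H_0^1(\Omega)\cap C^{0,2s-1}(\bar\Omega)$ by zero and compare $v(x)$ with its mean on the circle of radius $\epsilon$ about $x$. This mean is at most $C|\log\epsilon|^{1/2}\|\nabla v\|$ in absolute value. With $\epsilon^{2s-1}=8^{-n}$, we get

$$
\|v\|_\infty\lesssim n^{1/2}\|\nabla v\|+8^{-n}\|v\|_{C^{0,2s-1}}. \tag{6.6}
$$

For $v\in\mathbb V_n(\gamma)$, Markov's inequality gives $\|v\|_{W^{1,\infty}}\lesssim n^22^n\|v\|_\infty$. For large $n$, the last term in (6.6) can then be absorbed, and (6.2) follows. The remaining values of $n$ are covered by the equivalence of norms on $\mathbb V_n$. We also obtain $\|(K-K_n)g\|_{C^{0,2s-1}}\lesssim n^{5/2}2^n\|g\|$. Applying (6.6) to $(K-K_n)g$ completes the proof of (6.1).

*Step 5. Convergence in norm.* The spaces $\mathbb V_n$ are nested and have dense union in $H_0^1(\Omega)$. The unit ball of $H^2(\Omega)\cap H_0^1(\Omega)$, composed with $\bar\Psi$, is precompact in $H_0^1(\Omega)$. Together with the bound for $\mathsf r_0$, this shows that $\mathbb V_n(\gamma)$ approximates that ball in $H^1$ up to some $\epsilon$ that tends to zero as $n\to\infty$ and $\delta\to0$. Since $\|w\|_{H^2(\Omega)}\lesssim\|g\|$,

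$$
\|\nabla(R(t)-R_n(t))g\|\lesssim\min\{\epsilon(1+t)^{1/2},(1+t)^{-1/2}\}\|g\| .
$$

Dominated convergence gives the last assertion. ∎

We decrease $c_1$, if necessary, so that (6.5) holds with $c=c_1$.

### 6.3. Dirac measures

For $z\in\mathcal D$ and $\lambda\in(0,1]$, define

$$
d_{z,\lambda}(x):=\frac{e^{-|x-z|^2/\lambda^2}}{\pi\lambda^2},\qquad G_{z,n}:=K_nd_{z,\lambda}.
$$

We measure all consistency errors by

$$
\mathcal E:=\lambda^{2s-1}+\lambda^{-2}e^{-c_1n}+\delta^\kappa,\qquad \kappa:=\min\{2s,\tfrac32\}>1. \tag{6.7}
$$

**Corollary 6.3** (discrete Green's functions). *For $n$-admissible $\gamma$,*

$$
\|G_z-G_{z,n}\|+n^{-1/2}\|G_z-G_{z,n}\|_{L^\infty(\omega')}\lesssim\mathcal E .
$$

*Proof.* By (2.2), $|(d_{z,\lambda},Kg)-Kg(z)|\lesssim\lambda^{2s-1}\|g\|$. Hence $\|Kd_{z,\lambda}-G_z\|\lesssim\lambda^{2s-1}$. By Lemma 2.1, the functions $G(x,\cdot)$, $x\in\omega'$, are bounded in $L^1(\Omega)$ and uniformly Lipschitz near $z$. Hence $\|Kd_{z,\lambda}-G_z\|_{L^\infty(\omega')}\lesssim\lambda$.

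Since $\Phi_\tau(z)=z$, we have $|\Phi_\tau(x)-x|\le\frac14|x-z|$. Therefore $\operatorname{Re}\,(\Phi_\tau(x)-z)\cdot(\Phi_\tau(x)-z)\ge0$, and $|d_{z,\lambda}|_1\lesssim\lambda^{-2}$. On the other hand, $|d_{z,\lambda}|_0\lesssim1$. It remains to apply (6.1). ∎

## 7. Approximation of the optimal control problem

In this section, the stationary point is regular and nondegenerate.

### 7.1. The discrete optimality system

Given an $n$-admissible $\gamma$, define $Q_\gamma(p)$ on $\Psi_\gamma(T)$ as $a$, $b$, or $-p/\alpha$, according to the label of $T$. The active sets are thus frozen, as in a primal-dual active set step [18], and they are unions of curved cells. The discrete problem reads: Find $u_n,p_n\in\mathbb V_n(\gamma)$ such that

$$
\begin{aligned}
u_n&=K_n\big(f+Q_\gamma(p_n)-\mathfrak a(\cdot,u_n)\big),\\
p_n&=K_n\Big(\sum_{z\in\mathcal D}\big((d_{z,\lambda},u_n)-u_z\big)d_{z,\lambda}-\mathfrak a'(\cdot,u_n)p_n\Big).
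\end{aligned} \tag{7.1}
$$

This is a smooth system with $2N_n$ unknowns.

**Proposition 7.1** (error on one mesh). *There are $r_0,\epsilon_0>0$ with the following property. If $\gamma$ is $n$-admissible and $n^{3/2}\mathcal E\le\epsilon_0$, then (7.1) has exactly one solution with $\|u_n-\bar u\|_\infty+\|p_n-\bar p\|\le r_0$. It satisfies*

$$
\|u_n-\bar u\|_\infty+\|p_n-\bar p\|+\|p_n-\bar p\|_{L^\infty(\omega')}\lesssim n^{3/2}\mathcal E. \tag{7.2}
$$

*Proof.* We argue by stability and consistency, as in [10]. Modify $\mathfrak a$ for $|u|>\|\bar u\|_\infty+1$ so that it is bounded together with its first three derivatives in $u$. Let $\mathcal F_n$ be the map (3.3) with this nonlinearity and with $K_n,G_{z,n},Q_\gamma$ in place of $K,G_z,Q$. Note that a small $\epsilon_0$ forces $n$ to be large and $\lambda,\delta$ to be small.

*Step 1. Stability.* By Theorem 6.2, $K_n\to K$ in $\mathcal L(L^2,L^8)$. By symmetry, $K_n\to K$ in $\mathcal L(L^{4/3},L^2)$. Also, $G_{z,n}\to G_z$ in $L^2(\Omega)$. Write $\mathcal F_n'(\bar g,\bar p)=\mathcal B_\gamma+\mathcal C_n$, where $\mathcal B_\gamma$ is defined like $\mathcal B$ with the displaced inactive set. Hölder's inequality with $\frac12+\frac18+\frac18=\frac34$ shows that $\mathcal C_n\to\mathcal C$ in norm. It also shows that $\mathcal F_n'$ is Lipschitz on bounded sets, uniformly in the discretization parameters.

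The operators $\mathcal B_\gamma^{-1}$ are uniformly bounded and converge strongly to $\mathcal B^{-1}$. Since $\mathcal C$ is compact, $\mathcal B_\gamma^{-1}\mathcal C_n\to\mathcal B^{-1}\mathcal C$ in norm. By nondegeneracy, $\mathcal F_n'(\bar g,\bar p)=\mathcal B_\gamma(I+\mathcal B_\gamma^{-1}\mathcal C_n)$ has a uniformly bounded inverse if $\epsilon_0$ is small.

*Step 2. Consistency.* At a point $x$, the map $Q_\gamma$ uses the label that $Q$ uses at $y:=\bar\Psi(\Psi_\gamma^{-1}(x))$, and $|x-y|\lesssim\delta$. If the labels at $x$ and $y$ differ, the segment between them meets $\Gamma$. Thus $Q_\gamma(\bar p)-\bar q$ is supported in a strip of width $O(\delta)$ around $\Gamma$. It is $O(\delta)$ there, because $\bar p$ is Lipschitz near $\Gamma$. Hence

$$
\|Q_\gamma(\bar p)-\bar q\|\lesssim\delta^{3/2}. \tag{7.3}
$$

By (6.1), $\|K_n\bar g-\bar u\|_\infty\lesssim n^{1/2}\mathcal E$. Moreover,

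$$
K_n(\mathfrak a'(\cdot,K_n\bar g)\bar p)+K\bar h=K_n\big([\mathfrak a'(\cdot,K_n\bar g)-\mathfrak a'(\cdot,\bar u)]\bar p\big)+(K-K_n)\bar h .
$$

Using (6.1) for $\bar h$, Corollary 6.3, and $\mathcal F(\bar g,\bar p)=0$, we obtain $\|\mathcal F_n(\bar g,\bar p)\|\lesssim n^{1/2}\mathcal E$.

*Step 3. Existence and error bounds.* By the first two steps, $X\mapsto X-\mathcal F_n'(\bar g,\bar p)^{-1}\mathcal F_n(X)$ is a contraction of a ball of fixed radius about $(\bar g,\bar p)$ into itself. Its fixed point $(g_n,p_n)$ satisfies

$$
\|g_n-\bar g\|+\|p_n-\bar p\|\lesssim n^{1/2}\mathcal E .
$$

Let $u_n:=K_ng_n$. By (6.1) and (6.2), $\|u_n-\bar u\|_\infty\lesssim n\mathcal E$. The modification of $\mathfrak a$ is therefore inactive, and $(u_n,p_n)$ solves (7.1).

Set $h_n:=-\mathfrak a'(\cdot,u_n)p_n$ and $\mu_{z,n}:=(G_{z,n},g_n)-u_z$. Then $\|h_n-\bar h\|+|\mu_{z,n}-\mu_z|\lesssim n\mathcal E$, and

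$$
p_n-\bar p=K_n(h_n-\bar h)+(K_n-K)\bar h+\sum_z(\mu_{z,n}G_{z,n}-\mu_zG_z).
$$

The bound on $\omega'$ now follows from (6.1), (6.2), and Corollary 6.3.

Finally, let $(u,p)$ be any solution of (7.1) in the stated neighborhood, with $r_0\le1$. Set $g:=f+Q_\gamma(p)-\mathfrak a(\cdot,u)$. Then $\mathcal F_n(g,p)=0$, and $\|g-\bar g\|\lesssim r_0+\delta^{3/2}$ by (7.3). For small $r_0$ and $\epsilon_0$, the pair $(g,p)$ lies in the ball above. This proves uniqueness. ∎

### 7.2. Updating the switching curves

Let $p$ be continuous on $\omega'$. At each Chebyshev–Lobatto node $x$ of degree $n$ on the edges of $\Sigma$, choose any $t(x)\in[-1,1]$ such that

$$
p(x+t(x)\nu(x))=\ell(x).
$$

Let $\mathsf U_n(p)$ be the edgewise polynomial of degree $n$ with nodal values $t(x)\nu(x)$.

**Lemma 7.2** (curve update). *There is $\epsilon_1>0$ such that, if $\|p-\bar p\|_{L^\infty(\omega')}\le\epsilon_1$, then $\mathsf U_n(p)$ exists and*

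$$
\|\mathsf U_n(p)-\bar\gamma\|_{W^{1,\infty}(\Sigma)}\lesssim n^3\|p-\bar p\|_{L^\infty(\omega')}+e^{-c_1n}.
$$

*Proof.* By (F.1) and compactness, $t\mapsto p(x+t\nu(x))-\ell(x)$ changes sign on $[-1,1]$ if $\epsilon_1$ is small. Any zero satisfies $|t(x)-\bar t(x)|\lesssim\|p-\bar p\|_{L^\infty(\omega')}$. The Lebesgue constant and Markov's inequality then bound $\mathsf U_n(p)-i_n\bar\gamma$. It remains to use (6.5). ∎

### 7.3. Exponential convergence

The method takes as input an adapted frame, a parameter $\vartheta>0$, a starting level $n_0$, and a continuous function $p_{n_0-1}$ on $\omega'$. For $n=n_0,n_0+1,\dots$, it performs three steps:

1. Set $\gamma_n:=\mathsf U_n(p_{n-1})$ and $\Gamma_n:=\Psi_{\gamma_n}(\Sigma)$.
2. Let $(u_n,p_n)$ be the solution of (7.1) given by Proposition 7.1, with $\gamma=\gamma_n$ and $\lambda=e^{-\vartheta n}$.
3. Set $q_n:=\Pi_{[a,b]}(-p_n/\alpha)$.

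The controls $q_n$ satisfy the constraints exactly. We denote the Hausdorff distance by $d_H$.

**Theorem 7.3** (exponential convergence). *Assume (A.1) and (A.2). Let $(\bar u,\bar q,\bar p)$ be a regular, nondegenerate stationary point, and fix an adapted frame. Let $0<\vartheta\le c_1/3$ and $\sigma:=(2s-1)\vartheta/\kappa$. For every sufficiently large $n_0$, there is $\epsilon>0$ with the following property. If $\|p_{n_0-1}-\bar p\|_{L^\infty(\omega')}\le\epsilon$, then the method is well defined and, for all $n\ge n_0$,*

$$
\|\bar u-u_n\|_{L^\infty(\Omega)}+\|\bar p-p_n\|_{L^2(\Omega)}+\|\bar q-q_n\|_{L^2(\Omega)}+d_H(\Gamma,\Gamma_n)\le Ce^{-\sigma n}\le C\exp\big(-cN_n^{1/4}\big).
$$

*The constants $C,c>0$ do not depend on $n$.*

*Proof.* Let $\delta_n:=\|\gamma_n-\bar\gamma\|_{W^{1,\infty}(\Sigma)}$. We prove by induction that $\delta_n\le e^{-\sigma n}$.

By Lemma 7.2, $\delta_{n_0}\le C(n_0^3\epsilon+e^{-c_1n_0})$. Since $\sigma<c_1$, the claim holds at $n_0$ if $n_0$ is large and $\epsilon$ is then chosen small.

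Assume that it holds at $n$. By (F.2), $\gamma_n$ is $n$-admissible if $n_0$ is large. The choice of $\vartheta$ gives

$$
\lambda^{-2}e^{-c_1n}\le e^{-\vartheta n}\le\lambda^{2s-1}=e^{-\kappa\sigma n}.
$$

Hence $\mathcal E\le3e^{-\kappa\sigma n}$. For large $n_0$, Proposition 7.1 applies and yields

$$
\|u_n-\bar u\|_\infty+\|p_n-\bar p\|+\|p_n-\bar p\|_{L^\infty(\omega')}\le Cn^{3/2}e^{-\kappa\sigma n}. \tag{7.4}
$$

By Lemma 7.2, $\delta_{n+1}\le Cn^{9/2}e^{-\kappa\sigma n}$, with $C$ independent of $n$ and $n_0$. Since $\kappa>1$, this is at most $e^{-\sigma(n+1)}$ if $n_0$ is large. The induction is complete.

The bounds for $u_n$ and $p_n$ follow from (7.4). The bound for $q_n$ follows from the Lipschitz continuity of $\Pi_{[a,b]}$. Finally, $d_H(\Gamma,\Gamma_n)\le\delta_n$ and $N_n\lesssim n^4$. ∎

**Corollary 7.4** (locally optimal controls). *Under (A.1) and (A.2), Theorems 5.4 and 7.3 apply, with the frame given by Lemma 5.2, to every regular local minimizer that satisfies the second order sufficient condition of [23]. For almost all data in the sense of Theorem 3.3, they apply to every local minimizer of (1.1)–(1.2).*

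*Proof.* Local minimizers are stationary. Use Lemma 3.2 for the first assertion and Theorem 3.3 for the second. ∎
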